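# Sharp learning-rate thresholds for brain–decoder co-adaptation in a many-channel linear Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain-machine interface (BMI) that keeps re-estimating its encoding model is operated by a brain that keeps changing the encoding. Hsieh and Shanechi calibrated the estimator's learning rate for a brain that does not change. They asked whether the two forms of adaptation interfere, and whether this depends on the learning rate.

We answer both questions for their adaptive Kalman filter in a linear Gaussian model. The model has an isotropic instructed task, a steady-state Kalman decoder, and a user who pays a quadratic effort cost to modulate a fixed number of neural modes with distinct costs. Our results concern long-run averages, in the limit of many channels with the total parameter error held fixed.

For a user who learns by stochastic gradient descent, we determine the outcome from every initial condition and at every fixed ratio of the two learning speeds. Each control dimension survives if and only if an explicit inequality in the learning rate holds. When it fails for the cheapest mode, tuning disappears under every bounded learning rule that could not gain by scaling down its own activity, although either learner alone would retain control. We also find the least cost attainable by any bounded learning rule, and show that a user who stops learning at the right encoder attains it. Finally, a correction to the decoder makes the gradient learner's tuning independent of the learning rate, at the price of added output noise.

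## Author summary

Fast decoder adaptation leaves noise in the estimated tuning of every channel. A Kalman decoder mistakes this noise for tuning and lowers its gain, so the user gets less movement for the same effort. If the user responds by modulating less, the decoder learns a weaker model and the return on effort falls again. In a linear model with many channels, we determine exactly when this loop destroys control and where it settles otherwise. We also show how the known calibration formula can be used to interrupt it.

## Introduction

In a closed-loop BMI, an adaptive algorithm fits a model of neural activity while the user changes that activity to improve control. Hsieh and Shanechi [1] showed how to choose the algorithm's learning rate to meet a bound on its steady-state error or its convergence time. Their derivation treats the true encoding as fixed. In their Discussion they single out the two-learner system [2] as a problem for theory: does model adaptation interfere with neural adaptation, and does the answer depend on how fast the model adapts? The question bears on the meaning of calibration, because a user who responds to the decoder makes the true parameters depend on the learning rate.

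Earlier work treats parts of this problem. Dangi et al. [3] analyze the convergence of decoder adaptation, and Merel et al. [4] bound its regret. Merel and colleagues also formulated co-adaptation as linear quadratic control with a neural cost [5] and studied the jointly optimal encoder and decoder [6]. Müller et al. [7] introduced two coupled linear learners and found by simulation that they can stall or fall out of step. The closest work is that of Madduri, Burden and Orsborn [8, 9]. They treat user and decoder as players in a game with effort penalties, analyze its stationary points, and study the effect of the decoder's learning rate. Quadratic human–machine games [10] and Markov decision models [11] have also been analyzed. To our knowledge, no earlier result gives the long-run outcome when a learning user is coupled to a Kalman parameter estimator together with its persistent estimation noise.

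Here we give that outcome in the model described in the Abstract. The effort cost follows [5, 6, 8]. The restriction to a few neural modes is motivated by the constraints on short-term learning found by Sadtler et al. [12]. Theorem 1 determines the tuning reached by a gradient learner. Theorem 2 shows that the loss of tuning does not depend on the details of the learning rule. Theorem 3 gives the best that any user can do, including one who anticipates the decoder's adaptation.

Several ingredients have precedents. Threshold allocations of power across modes are classical in linear coding [13] and occur in regularized linear autoencoders [14]. Phase transitions occur in high-dimensional online principal component analysis [15]. Our decoder correction is the errors-in-variables correction [16]. The gap between a responding and an anticipating user parallels the gap between stability and optimality in performative prediction [17]. The proofs use the energy method for damped gradient systems [18], and ideas from noise-induced escape [19] and stochastic persistence [20].

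## Methods

We first define the coupled system and then state the three theorems. All proofs are in the Supporting information. A prime denotes transposition, $\langle A,B\rangle=\operatorname{tr}A'B$, and $|A|$ is the Frobenius norm. A scalar function of a symmetric matrix acts on its eigenvalues.

### The two-learner system

**Task.** Cycle $n$ consists of the time steps $nT<t\le(n+1)T$. The intended velocity $v_t\in\mathbb R^d$ is a bounded random process set by the task. It is independent of the recording noise, and its law is invariant under shifts by $T$. We assume that the task is balanced and isotropic:

$$\sum_{t\in\text{cycle }n}v_tv_t'=TI\ \text{ for all }n,\qquad \frac1T\sum_{t=1}^T\mathbb E[v_{t+j}v_t']=c_jI\ \text{ for all }j. \tag{1}$$

An example is the eight-target center-out-and-back task, with each target presented once per cycle in random order. Let $\mu$ be the symmetric probability measure on the circle with $c_j=\int e^{ij\theta}\mu(d\theta)$.

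**Encoding model.** During cycle $n$, the baseline-subtracted activity of $C$ channels is

$$y_t=UE_nv_t+z_t, \tag{2}$$

where the $z_t$ are independent $N(0,I_C)$ vectors. The $C\times m$ matrix $U$, with $m\ge d$, has orthonormal columns. These are the neural modes available to the user, and the decoder does not know them. The user chooses the $m\times d$ encoder $E_n$.

**Adaptive Kalman filter (KF).** The filter of [1, Eqs. (3)–(6)], with learning rate $s$ and written for all channels at once, is

$$S_t^{-1}=(S_{t-1}+sI)^{-1}+v_tv_t',\qquad \Psi_t=\Psi_{t-1}+(y_t-\Psi_{t-1}v_t)v_t'S_t. \tag{3}$$

Write $\hat H_n=\Psi_{nT}$ for the estimate at the start of cycle $n$. The unit variances in (1) and (2) are a choice of units. If the ratio of velocity variance to noise variance is $h$, replace $s$ by $hs$.

The formula in [1] for the steady-state variance of one parameter is $(1+4/s)^{-1/2}$. Its sum over channels is the *total parameter error*

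$$\nu=C\,(1+4/s)^{-1/2}. \tag{4}$$

We fix $\nu>0$, choose $s$ by (4), and let $C\to\infty$. This is the calibration of [1] with error bound $\nu/C$. The adaptation speed per cycle is $\varepsilon=T\sqrt s\sim2T\nu/C$. The task, $d$, $m$, and the decoder and effort parameters below stay fixed. The matrices $U$, $\Psi_0$ and $S_0\succ0$ are deterministic and otherwise arbitrary.

**Kinematic decoder.** Fix $\alpha\in[0,1)$ and $q>0$, the coefficient and innovation variance of the decoder's autoregressive velocity prior. This prior need not match the task. For $x\ge0$, let $p(x)$ be the positive solution of

$$1/p=\alpha^2/(p+x)+q.$$

Given an estimate $\hat H$, the decoder is

$$\hat v_t=\big(\tilde G+p(\tilde G)\big)^{-1}\big(\alpha p(\tilde G)\hat v_{t-1}+\hat H'y_t\big),\qquad \tilde G=(\hat H'\hat H-\nu_0I)_+. \tag{5}$$

For $\nu_0=0$ this is the standard steady-state Kalman decoder. We also allow a fixed correction $\nu_0\in[0,\nu]$, and write $N=\nu-\nu_0$ for the uncorrected part of the error.

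**Neural adaptation.** Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_m)$, where $0<\omega_1<\dots<\omega_m$ are the effort costs of the modes. The user's cost is

$$L(E,\hat H)=\operatorname{MSE}(E,\hat H)+\langle\Omega E,E\rangle.$$

Here MSE is the steady-state value of $\mathbb E|\hat v_t-v_t|^2$, averaged over a cycle, with $E$ and $\hat H$ held fixed. Write $L_n=L(E_n,\hat H_n)$ and $\nabla L_n=\nabla_EL(E_n,\hat H_n)$.

A *learning rule* specifies, for each $C$, how $E_n$ is chosen from the information $\mathcal F_n$ available before cycle $n$. This information includes the whole task, all earlier recordings and the user's private randomness. We always require $|E_n|$ to be bounded by a constant independent of $n$ and $C$. Long-run averages are

$$\operatorname{av}Y_n=\limsup_{M\to\infty}\frac1M\sum_{n<M}\mathbb EY_n.$$

Thus time tends to infinity first, and $C$ second.

### The outcome of co-adaptation

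The transfer function of (5) is

$$F(\theta,x)=\frac1{x+p(x)(1-\alpha e^{-i\theta})}.$$

For $g\ge-\nu$, put $x=(g+N)_+$ and define

$$a(g)=\int\operatorname{Re}F\,d\mu,\qquad b(g)=\int|F|^2d\mu,\qquad k(g)=(g+\nu)\int_{-\pi}^{\pi}|F|^2\frac{d\theta}{2\pi},$$

$$\varphi(g)=a(g)-g\,b(g),\qquad \ell(g)=1-2g\,a(g)+g^2b(g)+k(g).$$

For a control dimension encoded with power $g$, $\ell(g)$ is the decoding error and $\varphi(g)$ is the marginal return on effort that the user perceives. Lemma 1 shows that $\varphi$ decreases strictly on $[0,\infty)$ to zero, starting from

$$\omega_*(N):=\varphi(0)=\int\operatorname{Re}F(\theta,N)\,\mu(d\theta),\qquad \frac1{N+2/q}\le\omega_*(N)<\frac1N. \tag{6}$$

Here $1/0=\infty$. Define

$$g_i=\begin{cases}\varphi^{-1}(\omega_i)&\text{if }i\le d\text{ and }\omega_i<\omega_*(N),\\0&\text{otherwise.}\end{cases} \tag{7}$$

**Gradient learning.** Consider the rule

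$$E_{n+1}=E_n-\eta\varepsilon\big(\tfrac12\nabla L_n+\zeta_n\big). \tag{8}$$

The number $\eta$ is the speed of neural learning relative to model adaptation. The gradient noise $\zeta_n$, which may be zero, is bounded by a constant. Given $\mathcal F_n$, it has mean zero and is independent of the recording noise in cycle $n$.

**Theorem 1.** *In the system above, fix any $\eta>0$ and any $E_0$, and let the user follow (8). As $C\to\infty$,*

$$\operatorname{av}\big|E_nE_n'-\operatorname{diag}(g_1,\dots,g_m)\big|^2\to0,\qquad \operatorname{av}|U'\hat H_n-E_n|^2\to0,$$

$$\operatorname{av}L_n\to\sum_{i=1}^d\big[\ell(g_i)+\omega_ig_i\big].$$

*In particular, mode $i\le d$ remains tuned if and only if $\omega_i<\omega_*(N)$. None of these limits depends on $\eta$ or on the initial conditions.*

The theorem determines $E_n$ up to an orthogonal transformation of velocity space, which is a symmetry of the cost.

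The idea behind it is that, in slow time, the in-subspace estimate $B=U'\hat H$ obeys

$$\ddot B+\big(I+\eta D(B)\big)\dot B+\eta\nabla\Phi(B)=0$$

for an explicit potential $\Phi$ and a positive definite matrix $D$. The two learners therefore act as one damped particle, at any ratio of speeds. The proof works directly with the stochastic recursion, and it also shows that the system spends a vanishing fraction of time near saddle points.

**General learning rules.** Call a rule *frugal* if

$$\limsup_{C\to\infty}\operatorname{av}\langle\nabla L_n,E_n\rangle\le0. \tag{9}$$

Since $L$ is convex and quadratic in $E$, this says that shrinking all the user's encoders by a common factor would not have lowered the average cost against the decoders actually faced. Exact best response is frugal. So is (8) with $\eta\varepsilon$ replaced by any step size that tends to zero as $C\to\infty$ (Appendix E).

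**Theorem 2.** *Consider any learning rule, and let $C\to\infty$.*

*(i) If the rule is frugal and $\omega_1\ge\omega_*(N)$, then $\operatorname{av}|E_n|^2\to0$.*

*(ii) If $\operatorname{av}|\nabla L_n|^2\to0$, then row $i$ of the encoder satisfies $\operatorname{av}|E_n^i|^2\to0$ for every $i$ with $\omega_i\ge\omega_*(N)$.*

By Theorem 1, the threshold in (i) cannot be improved.

**Theorem 3.** *Every learning rule satisfies*

$$\operatorname{av}L_n\ge J^*-O(C^{-1/2}),\qquad J^*=\sum_{i=1}^d\min_{g\ge0}\big[\ell(g)+\omega_ig\big].$$

*There is a constant encoder for which $\operatorname{av}L_n=J^*+O(C^{-1/2})$.*

## Results

### Fast model adaptation removes control dimensions

Take the standard decoder, so that $N=\nu$. By (6) and Theorem 1, a gradient learner keeps mode $i\le d$ if $\nu<1/\omega_i-2/q$ and loses it if $\nu\ge1/\omega_i$. Between these values, (7) gives the exact answer. We do not claim that $\omega_*$ is monotone for every task and decoder prior.

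For the memoryless Wiener decoder, with $\alpha=0$ and $q=1$, everything is elementary. For any $N$,

$$\varphi(g)=\frac{1+N}{(g+1+N)^2},\qquad \ell(g)=\frac{(1+N)^2+g+\nu}{(g+1+N)^2},$$

$$g_i=\left(\sqrt{\frac{1+N}{\omega_i}}-(1+N)\right)_+\quad(i\le d). \tag{10}$$

With $N=\nu$, the gain from intended to decoded velocity in dimension $i$ is

$$g_ia(g_i)=\Big(1-\sqrt{\omega_i(1+\nu)}\Big)_+.$$

So each mode $i\le d$ with $\omega_i<1$ has a single critical learning rate. In the units of [1], it is

$$s_i\sim\frac{4}{hC^2}\Big(\frac1{\omega_i}-1\Big)^2. \tag{11}$$

Dimensions disappear one at a time, the most expensive first. If $\omega_i<1/4$, the power $g_i$ first rises with $\nu$, peaks at $1+\nu=1/(4\omega_i)$, and then falls to zero. The user first works harder and later gives up.

These thresholds limit the speed of adaptation for every standard decoder in (5). By Lemma 2, once the KF gain has settled, reducing the mean parameter error by a factor $e$ takes asymptotically $C/(2\nu)$ steps. Keeping all $d$ dimensions under (8) requires $\nu<1/\omega_d$, so this time must asymptotically exceed $C\omega_d/2$.

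### The loss of control requires both learners

Measure control by the steady-state mean of $v_t'\hat v_t$. In the notation of Appendix A, it equals $\langle Ba(\hat G),E\rangle$.

If only the model adapts and the encoder is a constant $E\ne0$, this quantity tends to $\operatorname{tr}[E'E\,a(E'E)]$, which is positive for every $\nu$. If only the user adapts, against a fixed estimate with $B\neq0$, the best response is

$$E=\big(\Omega+Bb(\hat G)B'\big)^{-1}Ba(\hat G),$$

and the quantity is again positive. If both adapt, the user is frugal and $\omega_1\ge\omega_*(N)$, it tends to zero by Theorem 2.

Silence need not be the user's best option. For the standard Wiener decoder, the slope of $\ell$ at zero is

$$-\frac1{1+\nu}-\frac{\nu(\nu+3)}{(1+\nu)^3}.$$

Hence, whenever

$$\frac1{1+\nu}\le\omega_1<\frac1{1+\nu}+\frac{\nu(\nu+3)}{(1+\nu)^3},$$

every frugal learner goes silent, although some constant nonzero encoder has a strictly lower total cost. A learner who responds only to the current decoder ignores the value of its activity as training data.

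### A calibrated correction restores tuning

The function $\varphi$, and therefore each $g_i$, depends on $\nu$ and $\nu_0$ only through $N$. The designer knows $\nu$ from (4). Choosing $\nu_0=\nu$ makes the gradient learner's limiting mode powers and decoding gains equal to their values at $\nu=0$, for every $\nu>0$. The only remaining effect of the learning rate on the limiting cost is the added output variance

$$\nu\sum_{i=1}^d\int_{-\pi}^{\pi}|F(\theta,g_i)|^2\frac{d\theta}{2\pi}.$$

This variance can be large, so a partial correction may be better. Take the Wiener decoder with $d=1$, $\omega_1=\omega<1$ and $\nu=1/\omega$. Without correction, tuning vanishes and the limiting cost exceeds 1. With $1+N=\omega^{-1/3}$, (10) gives $g_1+1+N=\omega^{-2/3}$ and

$$\ell(g_1)+\omega g_1\le2\omega^{2/3}+2\omega^{1/3}.$$

For small $\omega$, the same user at the same learning rate thus goes from no control to nearly perfect control.

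## Discussion

Within this model, both questions raised in [1] have definite answers. Model adaptation can interfere with neural adaptation to the point of eliminating control. The interference depends on the learning rate through the total parameter error $\nu$. For gradient learners, the ratio of the two learning speeds has no effect on the long-run outcome. A calibration meant for a learning user should therefore constrain the error summed over channels, or correct the decoder for it.

The proofs use the adaptive KF only through Lemma 2. That lemma also holds if $\hat H_n$ is moved a fraction $\varepsilon=2T\nu/C$ toward each cycle's least-squares fit, because then $\Gamma_n=\varepsilon I$ and $\Sigma_n=\varepsilon^2I/T$ exactly. All three theorems therefore cover this SmoothBatch update [21] when the noise variance is known.

The results have limits. The intention is instructed, so feedback corrections within a movement are not modeled. The task is isotropic, and the noise is Gaussian with a known common variance, so spike models are not covered. The fixed number of modes matters, because a user able to modulate every direction could align with the estimator's noise. Finally, the thresholds are asymptotic in $C$, and we report no simulations or experiments. The rise and fall of modulation power in (10) is a prediction that could be tested.

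## Supporting information

Throughout, $K$ denotes constants independent of $n$ and $C$, and $C$ is large. For random quantities, $Y_n=O(\varepsilon^\kappa)$ means that, for every finite $j\ge1$, $(\mathbb E|Y_n|^j)^{1/j}\le K_j\varepsilon^\kappa$ for all $n\ge n_0(C)$. Finitely many initial cycles do not affect long-run averages.

When combining averages, we pass to an arbitrary sequence of horizons along which all the averages in use converge. Then av is linear. Our bounds do not depend on this sequence, so they hold for both upper and lower limits.

### Appendix A. The decoder

**Lemma 1.**

*(i) With $B=U'\hat H$ and $\hat G=\hat H'\hat H-\nu I$,*

$$L(E,\hat H)=d-2\langle Ba(\hat G),E\rangle+\langle Bb(\hat G)B'E,E\rangle+\operatorname{tr}k(\hat G)+\langle\Omega E,E\rangle. \tag{12}$$

*(ii) The functions $a$, $b$, $gb$ and $k$ are Lipschitz on $[-\nu,\infty)$. Also $a,b>0$, and $(g+\nu)a^2$ and $(g+\nu)b$ are bounded.*

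*(iii) On $[0,\infty)$, $\varphi$ decreases strictly to zero, and (6) holds.*

*Proof.* The equation for $p$ is $qp^2+(qx+\alpha^2-1)p-x=0$. It has one positive root, which lies in $[(1-\alpha^2)/q,\,1/q]$. Implicit differentiation gives

$$p_x=\frac{\alpha^2p^2}{(p+x)^2-\alpha^2p^2}.$$

Hence $0\le p_x\le\alpha^2/(1-\alpha^2)$ and $xp_x\le p$.

The recursion (5) is stable because $\alpha p/(p+x)\le\alpha$. Its steady state is

$$\hat v_t=\sum_{j\ge0}f_j(\tilde G)\big(B'Ev_{t-j}+\hat H'z_{t-j}\big),\qquad \sum_{j\ge0}f_j(x)e^{-ij\theta}=F(\theta,x).$$

Expanding $\mathbb E|\hat v_t-v_t|^2$ with (1) gives (i).

Write $1-\alpha e^{-i\theta}=\beta_1+i\beta_2$, so that $\beta_1\ge1-\alpha$. Then $\operatorname{Re}F>0$, $|F|\le K/(1+x)$ and $|\partial_xF|\le K/(1+x)^2$. These bounds give (ii).

For $g\ge0$ we have $x=g+N$, and the integrand of $\varphi$ is

$$\operatorname{Re}F-g|F|^2=\frac{N+p\beta_1}{(x+p\beta_1)^2+p^2\beta_2^2}.$$

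It is positive and tends to zero uniformly in $\theta$. Its derivative in $g$ has the sign of

$$p_x\beta_1\big[(x+p\beta_1)^2+p^2\beta_2^2\big]-2(N+p\beta_1)\big[(x+p\beta_1)(1+p_x\beta_1)+pp_x\beta_2^2\big].$$

Since $N\ge0$, this is at most

$$\beta_1(x+p\beta_1)(xp_x-2p-pp_x\beta_1)-\beta_1p^2p_x\beta_2^2<0.$$

Finally, $1/F(\theta,N)$ lies on the circle with diameter $[N+p(1-\alpha),\,N+p(1+\alpha)]$. So $\operatorname{Re}F(\theta,N)$ lies between the reciprocals of these endpoints, which gives (6). ∎

Because $B'B\preceq\hat G+\nu I$, part (ii) implies, for every $\hat H$,

$$|Ba(\hat G)|\le K,\qquad 0\preceq Bb(\hat G)B'\preceq KI. \tag{13}$$

### Appendix B. The adaptive KF over one cycle

Put $B_n=U'\hat H_n$, $u_n=E_n-B_n$ and $\hat G_n=\hat H_n'\hat H_n-\nu I$.

**Lemma 2.** *For every learning rule,*

$$\hat H_{n+1}=\hat H_n+(UE_n-\hat H_n)\Gamma_n+\Xi_n, \tag{14}$$

*where, given $\mathcal F_n$, the rows of $\Xi_n$ are independent $N(0,\Sigma_n)$ vectors. The matrices $\Gamma_n$ and $\Sigma_n$ are determined by the task. For $n\ge n_0(C)$ they satisfy, surely,*

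$$|\Gamma_n-\varepsilon I|\le K\varepsilon^2,\qquad |\Sigma_n-\varepsilon^2I/T|\le K\varepsilon^3.$$

*Moreover,*

$$B_n=O(1),\qquad \Delta_n:=\hat G_n-B_n'B_n=O(\sqrt\varepsilon).$$

*If $E_n$ is constant, then $u_n=O(\sqrt\varepsilon)$.*

*Proof.* Put $\rho=\sqrt s$ and $J_t=\rho S_t^{-1}$. Then

$$J_t=f(J_{t-1})+\rho v_tv_t',\qquad f(J)=(J^{-1}+\rho I)^{-1}.$$

The map $f$ preserves matrix order. Also $f(cI+P)\preceq f(c)I+P$ for $c>0$ and $P\succeq0$. Let $j_n=\lambda_{\max}(J_{nT})$. Induction over a cycle and (1) give

$$j_{n+1}\le\frac{j_n}{1+\varepsilon j_n}+\varepsilon.$$

The scalar map on the right is increasing. Its unique positive fixed point attracts every positive number and is less than $1+\varepsilon$. Thus eventually $j_n\le1+\varepsilon$, and $J_t\preceq(1+2\varepsilon)I$ at all times.

From then on, $f(J_t)\succeq\vartheta J_t$, where $\vartheta=[1+\rho(1+2\varepsilon)]^{-1}$. Hence

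$$\lambda_{\min}(J_{(n+1)T})\ge\vartheta^T\big(\lambda_{\min}(J_{nT})+\varepsilon\big).$$

The lower limit of these eigenvalues is at least $\varepsilon/(\vartheta^{-T}-1)\ge1-K\varepsilon$. Within a cycle they can fall by at most the factor $\vartheta^T$. So eventually $|S_t-\rho I|\le K\rho^2$, uniformly over realizations of the task.

During cycle $n$,

$$\Psi_t-UE_n=(\Psi_{t-1}-UE_n)(I-v_tv_t'S_t)+z_tv_t'S_t.$$

Iterating $T$ times and using (1) proves (14) and the bounds on $\Gamma_n$ and $\Sigma_n$.

Complete $U$ to an orthogonal matrix $[U,U_\perp]$, and put $W_n=U_\perp'\hat H_n$. By (14), $W_n$ does not depend on the user. Given the task, its $C-m$ rows are independent and Gaussian. Their means tend to zero, and their common covariance obeys

$$P_{n+1}=(I-\Gamma_n)'P_n(I-\Gamma_n)+\Sigma_n.$$

Bounding the extreme eigenvalues in this recursion gives $|P_n-\varepsilon I/(2T)|\le K\varepsilon^2$ eventually. Hence $(C-m)P_n=\nu I+O(\varepsilon)$. The centered part of $W_n'W_n$ is a sum of $C-m$ conditionally independent terms of size $O(1/C)$. It is $O(C^{-1/2})$ by the Marcinkiewicz–Zygmund inequality. Since $\Delta_n=W_n'W_n-\nu I$, the bound on $\Delta_n$ follows.

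Finally,

$$B_{n+1}=B_n(I-\Gamma_n)+E_n\Gamma_n+\xi_n,\qquad \xi_n=U'\Xi_n.$$

By linearity, $B_n$ is the sum of two parts. The part driven by $B_0$ and the encoders is eventually bounded by $K$, and tends to $E$ if $E_n\equiv E$. The part driven by the $\xi_n$ is conditionally Gaussian with row covariance $P_n$. This proves the remaining claims. ∎

### Appendix C. The potential and its equilibria

Write $G=B'B$ and $u=E-B$. With $\varphi_1(g)=\int_0^g\varphi$, define

$$\Phi(B)=\tfrac12\langle\Omega B,B\rangle-\tfrac12\operatorname{tr}\varphi_1(G),\qquad D(B)=\Omega+Bb(G)B'.$$

Then $\nabla\Phi=\Omega B-B\varphi(G)$ and $\omega_1I\preceq D\preceq KI$.

A Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm. So Lemmas 1 and 2 let us replace $\hat G_n$ by $G_n$ in (12) and in its gradient, with error $O(\sqrt\varepsilon)$. Expanding around $E=B$ then gives

$$\tfrac12\nabla L_n=\nabla\Phi(B_n)+D(B_n)u_n+O(\sqrt\varepsilon), \tag{15}$$

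$$L_n=\operatorname{tr}\ell(G_n)+\langle\Omega B_n,B_n\rangle+2\langle\nabla\Phi(B_n),u_n\rangle+\langle D(B_n)u_n,u_n\rangle+O(\sqrt\varepsilon). \tag{16}$$

The next identity holds whatever the user does.

**Lemma 3.** *Let $V(B)=\Omega B+Bf(B'B)$, where $f$ is Lipschitz on $[0,\infty)$. For every learning rule,*

$$\operatorname{av}\langle V(B_n),u_n\rangle=O(\varepsilon).$$

*In particular, this holds for $V=\nabla\Phi$ and for $V=D(B)B$.*

*Proof.* We have $V=\nabla\Theta$, where $\Theta=\frac12\langle\Omega B,B\rangle+\frac12\operatorname{tr}f_1(B'B)$ and $f_1$ is an antiderivative of $f$. The local Lipschitz constant of $V$ grows polynomially. By Lemma 2,

$$B_{n+1}-B_n=\varepsilon u_n+\xi_n+O(\varepsilon^2), \tag{17}$$

where $\xi_n=O(\varepsilon)$ is conditionally centered. Hence

$$\mathbb E[\Theta(B_{n+1})-\Theta(B_n)]=\varepsilon\,\mathbb E\langle V(B_n),u_n\rangle+O(\varepsilon^2).$$

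The left side telescopes, and $\mathbb E\Theta(B_n)$ is bounded. ∎

For $X=(B,E)$, put $\delta(X)=|u|+|\nabla\Phi(B)|$ and $\mathcal C=\{\delta=0\}$.

**Lemma 4.** *The set $\mathcal C$ is a disjoint union of compact sets $\mathcal C_{\mathcal I}$, indexed by the subsets $\mathcal I\subseteq\{j:\omega_j<\varphi(0)\}$ with at most $d$ elements. On $\mathcal C_{\mathcal I}$, $E=B$ and $BB'$ is diagonal, with entry $\varphi^{-1}(\omega_j)$ for $j\in\mathcal I$ and zero otherwise. If $\operatorname{av}\delta(X_n)^2\to0$, then $\operatorname{av}\operatorname{dist}(X_n,\mathcal C)^2\to0$.*

*Proof.* The equation $\nabla\Phi=0$ reads $\Omega B=\varphi(BB')B$. It makes $\Omega BB'$ symmetric, so $BB'$ commutes with $\Omega$ and is diagonal. Each row therefore satisfies $(\omega_j-\varphi(|B^j|^2))B^j=0$. The rows are orthogonal in $\mathbb R^d$, so at most $d$ are nonzero. The converse is immediate.

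Since $B\varphi(B'B)$ is bounded, $\delta$ grows at least linearly at infinity. By continuity, for every $\tau>0$ there is a $K_\tau$ with $\operatorname{dist}(X,\mathcal C)^2\le\tau+K_\tau\delta(X)^2$. ∎

### Appendix D. Proof of Theorem 1

By (8), (12) and (13),

$$|E_{n+1}|\le(1-\eta\varepsilon\omega_1)|E_n|+K\eta\varepsilon.$$

So the rule is bounded, and the preceding lemmas apply.

**Step 1. The system stays near $\mathcal C$.** Equations (8), (15) and (17) give

$$u_{n+1}-u_n=-\varepsilon\big[\eta\nabla\Phi(B_n)+(I+\eta D(B_n))u_n\big]-\xi_n-\eta\varepsilon\zeta_n+O(\varepsilon^{3/2}). \tag{18}$$

Averaging the increment of $|u_n|^2/2$ gives

$$\operatorname{av}\langle(I+\eta D)u_n,u_n\rangle=-\eta\operatorname{av}\langle\nabla\Phi,u_n\rangle+O(\sqrt\varepsilon).$$

By Lemma 3, $\operatorname{av}|u_n|^2=O(\sqrt\varepsilon)$.

Next, the increment of $\langle u_n,\nabla\Phi(B_n)\rangle$ is

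$$\langle u_{n+1}-u_n,\nabla\Phi(B_n)\rangle+\langle u_{n+1},\nabla\Phi(B_{n+1})-\nabla\Phi(B_n)\rangle.$$

Its average is zero. By (17), (18) and the Cauchy–Schwarz inequality,

$$\eta\operatorname{av}|\nabla\Phi(B_n)|^2\le K(\operatorname{av}|u_n|^2)^{1/2}+K\sqrt\varepsilon.$$

Thus

$$\operatorname{av}\delta(X_n)^2=O(\varepsilon^{1/4}). \tag{19}$$

**Step 2. Every unwanted equilibrium has an unstable row.** Let $\mathcal I_*=\{i\le d:\omega_i<\varphi(0)\}$. Fix an admissible set $\mathcal I\ne\mathcal I_*$. No admissible set strictly contains $\mathcal I_*$, so we can choose $i\in\mathcal I_*\setminus\mathcal I$. The row vector $r=(B^i,E^i)\in\mathbb R^{2d}$ vanishes on $\mathcal C_{\mathcal I}$.

Since $\frac12\nabla L_n=\Omega E_n-B_n[a(\hat G_n)-b(\hat G_n)B_n'E_n]$, this row obeys exactly

$$r_{n+1}=r_n+\varepsilon r_nA_n+\varepsilon w_n^r,\qquad w_n^r=(\xi_n^i/\varepsilon,\,-\eta\zeta_n^i),$$

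for an $\mathcal F_n$-measurable matrix $A_n$. When $X_n$ lies in a fixed bounded set, $|A_n-A(X_n)|\le K(\varepsilon+|\Delta_n|)$, where

$$A(X)=\begin{pmatrix}-I&\eta M\\ I&-\eta\omega_iI\end{pmatrix},\qquad M=a(G)-b(G)B'E.$$

The conditional covariance of $w_n^r$ lies in the compact set

$$\mathcal W=\big\{\operatorname{diag}(W_1,W_2):\ I/(2T)\preceq W_1\preceq2I/T,\ \ 0\preceq W_2\preceq KI\big\}.$$

On $\mathcal C_{\mathcal I}$ we have $M=\varphi(G)$. Its eigenvalues are $\omega_j$ for $j\in\mathcal I$, together with $\varphi(0)$ if $|\mathcal I|<d$. All are positive and none equals $\omega_i$. At least one exceeds $\omega_i$: either $|\mathcal I|<d$ and $\varphi(0)>\omega_i$, or $|\mathcal I|=d$ and $\mathcal I$ contains some $j>i$.

In an eigenbasis of $M$, the matrix $A(X)$ splits into one block

$$\begin{pmatrix}-1&\eta\lambda\\1&-\eta\omega_i\end{pmatrix}$$

for each eigenvalue $\lambda$. The off-diagonal entries are positive. So each block has distinct real eigenvalues, and its eigenvectors have no zero entry. Its determinant is $\eta(\omega_i-\lambda)\ne0$. Therefore $A(X)$ has a real eigenbasis $e_j$ with nonzero eigenvalues $\sigma_j$. Some $\sigma_j$ is positive, and the first $d$ coordinates of its eigenvector are not all zero.

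Set

$$Q=\sum_{\sigma_j>0}e_je_j'-\tau\sum_{\sigma_j<0}e_je_j'.$$

For small $\tau>0$,

$$A(X)Q+QA(X)'\succ0,\qquad \min_{W\in\mathcal W}\operatorname{tr}(QW)>0.$$

These conditions are convex in $Q$ and open in $X$. A partition of unity therefore gives a constant $c>0$ and a smooth symmetric $Q(X)$ near $\mathcal C_{\mathcal I}$ such that

$$AQ+QA'\succeq3cI,\qquad \operatorname{tr}(QW)\ge3c\ \text{ for all }W\in\mathcal W.$$

Fix a smooth, compactly supported function $R(X)$ that equals $rQ(X)r'$ near $\mathcal C_{\mathcal I}$.

**Step 3. A test function with positive drift.** Let $\mathcal N$ be a small neighborhood of $\mathcal C_{\mathcal I}$ whose closure meets no other part of $\mathcal C$, and let $\gamma>0$ be small. Work on the event $\{X_n\in\mathcal N,\ |\Delta_n|\le\gamma\}$. There

$$X_{n+1}-X_n=\varepsilon(f_n+w_n),$$

where $f_n$ is $\mathcal F_n$-measurable and $|f_n|\le K(\delta(X_n)+\gamma+\varepsilon)$. The noise $w_n$ is conditionally centered, and is a Gaussian vector of bounded covariance plus a bounded vector.

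Put $Y=R(X_{n+1})-R(X_n)$. Taylor's formula gives

$$\mathbb E[Y\mid\mathcal F_n]\ge\varepsilon|r_n|^2\big[3c-K(\gamma+\varepsilon+|f_n|)\big]+\varepsilon^2\big[3c-K(|r_n|+|f_n|^2)\big]-K\varepsilon^3.$$

Both $r$ and $\delta$ vanish on $\mathcal C_{\mathcal I}$. Keeping $R$ fixed, we can therefore shrink $\mathcal N$ and $\gamma$, independently of $C$, so that

$$\mathbb E[Y\mid\mathcal F_n]\ge2c\varepsilon(|r_n|^2+\varepsilon). \tag{20}$$

The derivatives of $R$ are bounded, and $|\nabla R|\le K|r|$ on $\mathcal N$. So $|Y|$ is at most $K\varepsilon(1+|w_n|)$, and also at most $K\varepsilon(|r_n|+\varepsilon)(1+|w_n|)^2$. Hence

$$\mathbb E[Y^2e^{|Y|/\varepsilon}\mid\mathcal F_n]\le K_1\varepsilon^2(|r_n|^2+\varepsilon). \tag{21}$$

Let $\kappa=\varepsilon\max(1,K_1/c)$ and $\psi(y)=\operatorname{arsinh}(y/\kappa)$. The first derivative of $\psi$ is $(y^2+\kappa^2)^{-1/2}$. The absolute value of its second derivative is at most $1/\kappa$ times the first. It follows that

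$$\psi(y+Y)-\psi(y)\ge\frac{Y-\kappa^{-1}Y^2e^{|Y|/\kappa}}{\sqrt{y^2+\kappa^2}}.$$

Write $\psi_n=\psi(R(X_n))$. Using (20), (21) and $|R(X_n)|\le K|r_n|^2$, we obtain on the same event

$$\mathbb E[\psi_{n+1}-\psi_n\mid\mathcal F_n]\ge\frac{c\varepsilon(|r_n|^2+\varepsilon)}{K|r_n|^2+\kappa}\ge c_1\varepsilon, \tag{22}$$

with $c_1>0$ independent of $C$. Everywhere, $|\psi_n|\le K\log(1/\varepsilon)$.

**Step 4. Unwanted equilibria carry no weight.** Let $\chi$ be smooth, take values in $[0,1]$, have compact support in $\mathcal N$, and equal 1 near $\mathcal C_{\mathcal I}$. The support of $\nabla\chi$ misses $\mathcal C$, so $|\nabla\chi|\le K\delta$. Write $\chi_n=\chi(X_n)$. Since $X_{n+1}-X_n=O(\varepsilon)$, Taylor's formula and (19) give

$$\operatorname{av}|\chi_{n+1}-\chi_n|\le K\varepsilon\big(\operatorname{av}\delta(X_n)^2\big)^{1/2}+K\varepsilon^2=O(\varepsilon^{9/8}).$$

The fourth moment bound in Lemma 2 gives $\mathbb P(|\Delta_n|>\gamma)=O(\varepsilon^2)$. Now average the identity

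$$\chi_{n+1}\psi_{n+1}-\chi_n\psi_n=\chi_n(\psi_{n+1}-\psi_n)+(\chi_{n+1}-\chi_n)\psi_{n+1}.$$

The left side telescopes. By (22),

$$0\ge c_1\varepsilon\operatorname{av}\chi_n-K\varepsilon^{9/8}\log(1/\varepsilon).$$

So $\operatorname{av}\chi_n\to0$.

Apply this to each $\mathcal I\ne\mathcal I_*$, with cutoff $\chi_{\mathcal I}$. Since $\mathcal C$ is compact and $\chi_{\mathcal I}=1$ near $\mathcal C_{\mathcal I}$,

$$\operatorname{dist}(X,\mathcal C_{\mathcal I_*})^2\le K\operatorname{dist}(X,\mathcal C)^2+K\sum_{\mathcal I\ne\mathcal I_*}\chi_{\mathcal I}(X).$$

By (19) and Lemma 4, $\operatorname{av}\operatorname{dist}(X_n,\mathcal C_{\mathcal I_*})^2\to0$. This proves the first two limits in the theorem. The third follows from (16) and the moment bounds on $B_n$. ∎

### Appendix E. Proofs of Theorems 2 and 3

**Examples of frugal rules.** Best response is bounded by (13), and has $\nabla L_n=0$. Rule (8) with step size $\lambda_C\to0$ is bounded as in Appendix D, and satisfies

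$$\mathbb E|E_{n+1}|^2-\mathbb E|E_n|^2=-\lambda_C\,\mathbb E\langle\nabla L_n,E_n\rangle+O(\lambda_C^2).$$

Telescoping gives $\operatorname{av}\langle\nabla L_n,E_n\rangle=O(\lambda_C)$.

**Proof of Theorem 2(i).** Pair (15) with $E_n=B_n+u_n$. Omitting the index $n$,

$$\tfrac12\langle\nabla L,E\rangle=\langle\nabla\Phi,B\rangle+\langle\nabla\Phi+DB,u\rangle+\langle Du,u\rangle+O(\sqrt\varepsilon).$$

The middle term has average $O(\varepsilon)$ by Lemma 3. Since $\omega_1\ge\varphi(0)$,

$$\langle\nabla\Phi,B\rangle=\langle\Omega B,B\rangle-\operatorname{tr}[G\varphi(G)]\ge\operatorname{tr}\big[G(\varphi(0)I-\varphi(G))\big]\ge0.$$

Frugality therefore forces the averages of both $|u_n|^2$ and this last trace to tend to zero. For all $\tau>0$ and $g\ge0$, monotonicity gives

$$g\big(\varphi(0)-\varphi(g)\big)\ge\big(\varphi(0)-\varphi(\tau)\big)(g-\tau),$$

and $\varphi(0)>\varphi(\tau)$. So $\limsup_C\operatorname{av}|B_n|^2\le d\tau$ for every $\tau>0$. Hence $\operatorname{av}|E_n|^2\to0$. ∎

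**Proof of Theorem 2(ii).** By (15), $\operatorname{av}|\nabla\Phi+Du_n|^2\to0$. Pairing with $u_n$ and using Lemma 3 gives $\operatorname{av}\langle Du_n,u_n\rangle\to0$. Since $\omega_1I\preceq D\preceq KI$, it follows that $\operatorname{av}\delta(X_n)^2\to0$. By Lemma 4, $\operatorname{av}\operatorname{dist}(X_n,\mathcal C)^2\to0$, and row $i$ vanishes on all of $\mathcal C$ when $\omega_i\ge\varphi(0)$. ∎

**Proof of Theorem 3.** By (16), Lemma 3 and $D\succeq0$,

$$\operatorname{av}L_n\ge\operatorname{av}\big[\operatorname{tr}\ell(G_n)+\langle\Omega B_n,B_n\rangle\big]-K\sqrt\varepsilon.$$

Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $B'B$. The rearrangement inequality for traces gives $\operatorname{tr}(\Omega BB')\ge\sum_{i\le d}\omega_i\gamma_i$. So the bracket is always at least $J^*$.

Each minimum in $J^*$ is attained at some $g_i^*$, because $\ell$ is continuous and nonnegative on $[0,\infty)$. Take the constant encoder with $E_{ii}=\sqrt{g_i^*}$ for $i\le d$ and all other entries zero. Lemma 2 gives $u_n=O(\sqrt\varepsilon)$, and (16) then gives $\operatorname{av}L_n=J^*+O(\sqrt\varepsilon)$. ∎
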